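# Low-rank Muon (LR-Muon) — *exact* steps and the limits of *closed* forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Muon optimizer performs steepest descent in the spectral norm, and one singular value decomposition gives its step. We settle whether this step keeps a closed form when the weight is confined to rank $r$, as in ***low-rank adaptation (LoRA)***. It does not. For $r\ge3$, every exact formula built from arithmetic, radicals, and matrix decompositions must decompose a matrix of order at least $2^r$. Two positive results accompany this bound. For random adapter subspaces in dimension $n$, a formula with two polar factors is exact with high probability, whatever the gradient, up to the sharp ***phase transition (PT)*** $r/n=(2-\sqrt2)/4$. For arbitrary inputs, $O(\epsilon^{-1/2})$ decompositions of order $O(r)$ produce a feasible step with at least $1-\epsilon$ times the optimal value. This count does not depend on the dimensions, the rank, or any condition number.

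**Index Terms: Muon; Low-rank adaptation; Steepest descent; Nuclear norm completion; Galois theory.**

## 1 Introduction

***Spectral steepest descent (SSD)*** updates a weight matrix along the direction of unit spectral norm that decreases the linearized loss the most. It is the principle behind the Muon optimizer [1, 2]. Much of its appeal is that the direction is explicit: it is the negative polar factor of the gradient.

Large models are often fine-tuned by training only a rank-$r$ correction to each layer [3]. The available directions then form the tangent space of the manifold of rank-$r$ matrices. We call SSD on that space ***low-rank Muon (LR-Muon)***. This problem and close variants of it are the starting point of a number of recent optimizers [4–8].

Three routes to such a step are in use: 1) orthogonalizing first and then returning to the tangent space (see, e.g., [4, 7]); 2) bounding the contributions of the two LoRA factors separately (see, e.g., [5, 6]); and 3) running a general convex solver, as is done for Muon on other manifolds (see, e.g., [9]). The first two give formulas for a substitute problem. The third addresses the true problem, but its standard guarantees deteriorate with the rank. For relative error $\epsilon$, Euclidean smoothing [10] needs $O(\sqrt r/\epsilon)$ decompositions, and interior point methods solve linear systems in $\Theta(r^2)$ unknowns. To our knowledge, neither an exact formula nor a proof that none exists has been given.

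Our main result, Theorem 2, rules out an exact formula unless it involves an eigenvalue problem of exponential order. We also determine when the simplest candidate formula is exact (Theorem 1), and we give an algorithm whose iteration count is $O(\epsilon^{-1/2})$ with an absolute constant (Theorem 3).

## 2 Mathematics of low-rank Muon

### 2.1 Spectral steepest descent (SSD)

We write $\|M\|$, $\|M\|_*$, and $\|M\|_F$ for the spectral, nuclear, and Frobenius norms, and we set $|M|=(M^TM)^{1/2}$. For symmetric $M$, $M_+$ is its positive part.

If $M$ has no more rows than columns, $\operatorname{pol}(M)$ denotes a matrix with orthonormal rows such that $M=|M^T|\operatorname{pol}(M)$. It maximizes $\langle M,S\rangle$ over $\|S\|\le1$, and the maximum is $\|M\|_*$. Up to sign, this is the unconstrained SSD step.

Two elementary facts will be used repeatedly:

$$
\begin{bmatrix}|M^T|&-M\\-M^T&|M|\end{bmatrix}\succeq0,
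\qquad
\begin{bmatrix}M_1&M\\M^T&M_2\end{bmatrix}\succeq0\ \Longrightarrow\
\begin{bmatrix}M_1&M\\M^T&M_2\end{bmatrix}\preceq2\begin{bmatrix}M_1&0\\0&M_2\end{bmatrix}.
\tag{1}
$$

### 2.2 LR-Muon — SSD on a tangent space

Let $W\in\mathbb R^{m\times n}$ have rank $r$, with $m,n\ge2r$. Let $U$ and $V$ be orthonormal bases of its column and row spaces. The tangent space at $W$ is

$$\mathcal T=\{S:(I-UU^T)S(I-VV^T)=0\}.$$

For a gradient $G$, the problem is

$$
\boxed{\ \nu=\nu(G)\triangleq\max\{\langle G,S\rangle:\ S\in\mathcal T,\ \|S\|\le1\}.\ }
\tag{2}
$$

We call a maximizer an *exact step*. The optimizer moves along its negative.

Choose $r$ orthonormal columns $V'$, orthogonal to $V$, whose span contains the range of $(I-VV^T)G^TU$. Choose $U'$ in the same way for $(I-UU^T)GV$. Set

$$A=U^TGV,\qquad B=U^TGV',\qquad C=U'^TGV.$$

The projection of $G$ onto $\mathcal T$ is $UAV^T+UBV'^T+U'CV^T$. Compressing $S$ to the bases $[U,U']$ and $[V,V']$ therefore preserves both its value and its feasibility. With $(G_1,G_2,G_3)\triangleq(B^T,A,C^T)$, problem (2) becomes

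$$
\nu=\max\Big\{\sum_{j=1}^3\langle G_j,S_j\rangle:\ \Big\|\begin{bmatrix}S_2&S_1^T\\S_3^T&0\end{bmatrix}\Big\|\le1\Big\},
\tag{3}
$$

where all blocks are $r\times r$. The reduction takes $O((m+n)r^2)$ operations given $U^TG$ and $GV$, which can be read off from the gradients of the two LoRA factors.

### 2.3 LR-Muon $\leftrightarrow$ block completion connection via duality

By norm duality, $\nu$ is the least nuclear norm of a completion of $\begin{bmatrix}A&B\\C&?\end{bmatrix}$. We need a finer form of this duality, with one semidefinite constraint for each known block. It is an instance of chordal decomposition [11], and we derive it directly.

The constraint in (3) says that

$$
\sum_{i=1}^4\|x_i\|^2+2\sum_{j=1}^3x_j^TS_jx_{j+1}\ge0\qquad\text{for all }x_1,\dots,x_4\in\mathbb R^r.
\tag{4}
$$

View $i=1,\dots,4$ as the nodes of a path in which edge $j$ joins nodes $j$ and $j+1$. For a triple $P=(P_1,P_2,P_3)$ of symmetric matrices, write

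$$
P_j=\begin{bmatrix}P_j^-&S_j\\S_j^T&P_j^+\end{bmatrix},\qquad(\mathcal AP)_i=P_{i-1}^++P_i^-,\qquad P_0^+=P_4^-=0.
$$

Call $P$ *primal feasible* if all $P_j\succeq0$ and all $(\mathcal AP)_i=I$. In that case the form in (4) is the sum of the forms of the $P_j$, so (4) holds.

Conversely, the form in (4) equals $\|x_1+S_1x_2\|^2+\|x_4+S_3^Tx_3\|^2$ plus a form in $(x_2,x_3)$ alone. If (4) holds, the latter form is nonnegative. The three pieces then define a primal feasible $P$.

For a quadruple $X=(X_1,\dots,X_4)$ of symmetric $r\times r$ matrices, set

$$
Z_j(X)=\begin{bmatrix}X_j&-G_j\\-G_j^T&X_{j+1}\end{bmatrix},\qquad\phi(X)=\frac12\sum_i\operatorname{tr}X_i.
$$

Call $X$ *dual feasible* if all $Z_j(X)\succeq0$. The Lagrangian is

$$
L(X,P)=\phi(X)-\frac12\sum_j\langle Z_j(X),P_j\rangle=\sum_j\langle G_j,S_j\rangle+\frac12\langle X,I-\mathcal AP\rangle.
\tag{5}
$$

**Lemma 1 (LR-Muon — path form).** *The value $\nu$ is the maximum of $\sum_j\langle G_j,S_j\rangle$ over primal feasible $P$, and the minimum of $\phi(X)$ over dual feasible $X$. Optimal $P^*$ and $X^*$ exist, and they satisfy $Z_j(X^*)P_j^*=0$ for all $j$.*

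*Proof.* The first claim is the equivalence established after (4). Both programs are strictly feasible: take block diagonal $P_j$, and take each $X_i$ to be a large multiple of $I$. Semidefinite duality gives the rest. ∎

### 2.4 What counts as a closed form

A ***spectral formula of order $N$*** is a finite computation that starts from the entries of $W$ and $G$ and from rational constants. At each step it may

- perform an arithmetic operation or a complex conjugation;
- branch on a comparison;
- extract a radical of any index; or
- take a root of a nonzero polynomial of degree at most $N$ whose coefficients have already been computed.

There is no bound on the number of steps. The model covers products, pseudo-inverses, and QR and Cholesky factorizations of any size. It also covers eigenvalue and singular value decompositions, polar factors, and rational powers of matrices of order at most $N$. Unconstrained Muon is a spectral formula of order $\min(m,n)$.

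The model combines the radical and root computation trees of Bannister et al. [12]. The use of Galois groups to exclude closed forms in optimization goes back to Bajaj [13].

Semidefinite programs are known to have high algebraic degree [14], but high degree alone does not exclude a spectral formula. A sum of $r$ square roots can already have degree $2^r$.

## 3 LR-Muon — when two polar factors suffice

The simplest candidate for (3) ignores $A$. With $O_B=\operatorname{pol}(B)$ and $O_C=\operatorname{pol}(C)$, define the *polar step*

$$S^\circ=\begin{bmatrix}0&O_B\\O_C&0\end{bmatrix}.$$

It is feasible, and its value is $\|B\|_*+\|C\|_*$. We reduce its dual certificate to a bound on principal angles and then use the spectral edge of a product of random projections. Capponi and Stojnic [15] used this technique to determine when nuclear norm minimization recovers a low-rank matrix with a missing block.

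### 3.1 The exactness condition

Consider $X=(|B|,|B^T|,|C|,|C^T|)$. Its cost $\phi(X)$ equals the value of $S^\circ$, and $Z_1(X),Z_3(X)\succeq0$ by (1). Hence $S^\circ$ is exact if

$$
\begin{bmatrix}|B^T|&-A\\-A^T&|C|\end{bmatrix}\succeq0.
\tag{6}
$$

Conversely, suppose that $S^\circ$ is exact. Put $J_1=\begin{bmatrix}O_B^T\\I\end{bmatrix}$ and $J_3=\begin{bmatrix}I\\O_C\end{bmatrix}$. Then

$$
\operatorname{tr}\big(J_1^TZ_1(X^*)J_1\big)+\operatorname{tr}\big(J_3^TZ_3(X^*)J_3\big)=2\nu-2\|B\|_*-2\|C\|_*=0.
$$

Thus $Z_1(X^*)J_1=0$ and $Z_3(X^*)J_3=0$. These equations give $X_2^*=BO_B^T=|B^T|$ and $X_3^*=C^TO_C=|C|$. The matrix in (6) is therefore $Z_2(X^*)$, which is positive semidefinite.

**Lemma 2 (polar step — exactness condition).** *The polar step is exact if and only if (6) holds. In particular, it is exact if $AA^T\preceq BB^T$ and $A^TA\preceq C^TC$.*

*Proof.* The equivalence was shown above. The two inequalities imply $|A^T|\preceq|B^T|$ and $|A|\preceq|C|$, because the square root is operator monotone. Condition (6) then follows from (1) with $M=A$. ∎

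### 3.2 Typical *worst case* analysis

Let $\kappa_n$ be the norm of an $r\times r$ corner of a Haar orthogonal matrix of order $n$. Equivalently, $\kappa_n$ is the largest cosine between a fixed $r$-dimensional subspace and a uniformly random one. If $r/n\to\beta\in(0,1/2)$, then

$$
\kappa_n^2\longrightarrow4\beta(1-\beta)\quad\text{in probability}.
\tag{7}
$$

The right side is the upper edge of Wachter's law [16]. Convergence of the norm follows from strong asymptotic freeness [17].

**Theorem 1 (polar step — phase transition — typical *worst case*).** *Let $m=n$ and $r/n\to\beta\in(0,1/2)$, and let $U$ and $V$ be independent and Haar distributed. Set*

$$\boxed{\ \beta_*=\frac{2-\sqrt2}{4}\approx0.146.\ }$$

*If $\beta<\beta_*$, then $\inf_G\mathbb P(S^\circ\text{ is exact})\to1$, where the infimum is over all deterministic gradients. If $\beta>\beta_*$ and $G=I$, the probability tends to $0$.*

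*Proof.* Note that $4\beta_*(1-\beta_*)=1/2$.

Let $\beta<\beta_*$. Condition on $U$ and choose an $r$-dimensional subspace containing the range of $G^TU$. With probability at least $\mathbb P(\kappa_n^2\le1/2)$, every $y$ in this subspace satisfies $\|V^Ty\|\le\|(I-VV^T)y\|$. Taking $y=G^TUx$ gives $AA^T\preceq BB^T$. Exchanging the roles of $U$ and $V$ gives $A^TA\preceq C^TC$ with the same probability bound. Lemma 2, (7), and a union bound prove the first claim.

If $G=I$, then $BB^T=I-AA^T$ and $C^TC=I-A^TA$, and $\|A\|$ has the law of $\kappa_n$. At the top singular pair of $A$, the quadratic form in (6) equals $2\sqrt{1-\|A\|^2}-2\|A\|$. For $\beta>\beta_*$, this is negative with probability tending to one. ∎

The norm of a corner increases with its size. The first claim therefore also holds for rectangular layers whenever $\min(m,n)\to\infty$ and $\limsup r/\min(m,n)<\beta_*$.

## 4 LR-Muon — no closed form in general

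During training the gradient depends on the adapter, and (6) may fail. We now show that no other formula of moderate order covers all the remaining cases.

### 4.1 Galois theory (GT) — preliminaries

The *group* of an algebraic element will mean the Galois group of its minimal polynomial. Call a finite group ***$N$-bounded*** if each of its nonabelian composition factors has order at most $N!$. This property passes to subgroups, quotients, and extensions. For $d\ge5$, the symmetric group $\mathfrak S_d$ has a simple factor of order $d!/2$, so it is $N$-bounded only if $N\ge d$.

Run a spectral formula of order $N$ on rational input. We claim that, at every step, all computed numbers lie in a Galois extension $\mathbb F/\mathbb Q$ with $N$-bounded group. Arithmetic, conjugation, and branching do not leave $\mathbb F$. To adjoin a root of $f\in\mathbb F[t]$, pass to the splitting field of all the $\mathbb Q$-conjugates of $f$. Its group over $\mathbb F$ is solvable if the step extracts a radical. It embeds in a power of $\mathfrak S_N$ if $\deg f\le N$. This proves the claim by induction, and hence:

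**(GT0)** Every number computed from rational input by a spectral formula of order $N$ has an $N$-bounded group over $\mathbb Q$.

We also use three classical results.

**(GT1) Uniform position** [18, Ch. III, §1], [19]. If $F\in\mathbb C[x,y]$ is irreducible of degree $d\ge2$, then $F(t,c_1t-c_2)$ has Galois group $\mathfrak S_d$ over $\mathbb C(c_1,c_2)$. In geometric terms, a general line section of an irreducible plane curve has full symmetric monodromy.

**(GT2) Hilbert irreducibility** [20, Ch. 3]. Let $\Psi$ be an irreducible polynomial over $\mathbb Q(g_1,\dots,g_k)$. The rational points at which $\Psi$ specializes to an irreducible polynomial with the same Galois group are dense in $\mathbb R^k$.

**(GT3) Reduction** [21, Ch. 5]. In a finite Galois extension of valued fields of residue characteristic zero, the residue extension is Galois. Its group is a quotient of a subgroup of the original group.

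### 4.2 A two-parameter family of gradients

Take $W=\operatorname{diag}(I_r,0)$. Let $G$ have the leading block $\begin{bmatrix}A&B\\C&0\end{bmatrix}$ and zeros elsewhere, where

$$
A=\mathbf 1\mathbf e_1^T,\qquad B=\operatorname{diag}(1,2,\dots,r),\qquad C=\mathbf e_1(c_1\mathbf e_1+c_2\mathbf e_2)^T,\qquad c_1,c_2>0.
\tag{8}
$$

Only the first row $z^T$ of $S_3^T$ enters the objective of (3), and its other rows can be set to zero. Fix $z$ with $\|z\|\le1$ and let $\Omega=\operatorname{diag}(I-zz^T,I)$. The feasible top block rows $[S_2,S_1^T]$ are exactly the matrices $\Xi\,\Omega^{1/2}$ with $\|\Xi\|\le1$. The best of them contributes

$$
\big\|[A,B]\,\Omega^{1/2}\big\|_*=h(1-z_1^2),\qquad h(q)\triangleq\operatorname{tr}\big(B^2+q\mathbf 1\mathbf 1^T\big)^{1/2}.
$$

The row $z^T$ contributes $c_1z_1+c_2z_2$. Optimizing over $z$ with $q=1-z_1^2$ held fixed gives

$$
\nu(c)=\max_{0\le q\le1}\Big\{h(q)+c_1\sqrt{1-q}+c_2\sqrt q\Big\}.
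\tag{9}
$$

The function $h$ is concave and real analytic near $[0,1]$. The objective in (9) thus has a negative second derivative on $(0,1)$, with slope $+\infty$ at $0$ and $-\infty$ at $1$. Its maximizer $q(c)$ is unique, interior, and real analytic in $c$.

Set

$$x(q)=\sqrt{\frac q{1-q}},\qquad y(q)=2\sqrt q\,h'(q).$$

At $q=q(c)$, stationarity and the envelope theorem give

$$
y=c_1x-c_2,\qquad x=\frac{\partial\nu/\partial c_2}{\partial\nu/\partial c_1}.
\tag{10}
$$

Solving (2) on this family therefore amounts to intersecting one fixed curve with a general line.

### 4.3 The degree of the curve

The functions $x(q)$ and $y(q)$ are algebraic, and they are analytic on $(0,1)$. They satisfy $F(x,y)=0$ for an irreducible $F\in\mathbb C[x,y]$. We bound its degree from below by counting conjugates of $y$.

Let $p(\lambda)=\prod_{k=1}^r(\lambda-k^2)$. The characteristic polynomial of $B^2+q\mathbf 1\mathbf 1^T$ is $p(\lambda)-qp'(\lambda)$. It is linear in $q$, and $p$ and $p'$ are coprime, so it is irreducible over $\mathbb C(q)$. For real $q\ne0$, its roots solve $\sum_k(\lambda-k^2)^{-1}=1/q$ and are real and distinct.

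Let $\lambda_1,\dots,\lambda_r$ be the germs of these roots at $q=1/2$, and put $\sigma_k=\sqrt{\lambda_k}$. The field

$$\mathbb K=\mathbb C\big(q,\sqrt q,\sqrt{1-q},\sigma_1,\dots,\sigma_r\big)$$

is Galois over $\mathbb C(q)$. By irreducibility, its group permutes the $\lambda_k$ transitively.

The determinant

$$\prod_k\lambda_k=(r!)^2\Big(1+q\sum_kk^{-2}\Big)$$

has a simple zero at a point $q_0<0$. The roots are distinct at $q_0$, so each is analytic there. Exactly one of them vanishes at $q_0$, and it does so to first order. Analytic continuation around $q_0$ therefore negates one $\sigma_k$ and fixes all the other generators of $\mathbb K$. Conjugating this automorphism gives, for every $k$, an automorphism $\tau_k$ that negates $\sigma_k$ alone.

Now write

$$y=\sum_{k=1}^ry_k,\qquad y_k=\frac{\sqrt q\,\lambda_k'}{\sigma_k}.$$

Each $\lambda_k'$ lies in $\mathbb C(q,\lambda_k)$. It is nonzero, because $q=p(\lambda_k)/p'(\lambda_k)$ prevents $\lambda_k$ from being constant. Thus $\tau_k$ negates the nonzero term $y_k$ and fixes the other terms. It follows that $y_1,\dots,y_r$ are linearly independent over $\mathbb C$.

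All $\tau_k$ fix $x$. The $2^r$ distinct sums $\sum_k\pm y_k$ are consequently roots of $F(x,\cdot)$. This polynomial is nonzero, since $x$ is nonconstant. Hence

$$
d\triangleq\deg F\ge2^r.
\tag{11}
$$

**Lemma 3 (one hard gradient).** *Let $r\ge3$. There is a rational gradient $G_0$ of the form (8) such that the group of $\nu(G_0)$ over $\mathbb Q$ is not $N$-bounded for any $N<2^r$.*

*Proof.* On the positive quadrant, $\nu(c)$ is analytic and is semialgebraic over $\mathbb Q$. It is therefore algebraic over $\mathbb Q(c_1,c_2)$, and its minimal polynomial vanishes on it throughout the quadrant.

The derivatives of an algebraic function lie in the field it generates. By (10), the field $\mathbb C(c_1,c_2,\nu)$ thus contains a root of $F(t,c_1t-c_2)$. By (GT1), the group of $\nu$ over $\mathbb C(c_1,c_2)$ has $\mathfrak S_d$ as a quotient.

So $\mathfrak S_d$ is a quotient of a subgroup of the group of $\nu$ over $\mathbb Q(c_1,c_2)$. By (11), $d\ge2^r\ge8$, and the latter group is not $N$-bounded for $N<2^r$. Finally, (GT2) gives positive rational $c_1,c_2$ at which this group is preserved. ∎

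### 4.4 From one gradient to an open set

The gradients in (8) have blocks of rank one. One might still hope for a formula that works on generic inputs. A specialization argument excludes this as well.

Let $g$ be an $m\times n$ matrix of indeterminates. Order the field $\mathbb Q(g)$ by making each successive entry of $g-G_0$ a positive infinitesimal over the field generated by the preceding entries. Let $\mathsf R$ be the real closure of this ordered field. The elements of $\mathsf R$ that are bounded by an integer form a valuation ring. The residue field of $\mathbb Q(g)$ under this valuation is $\mathbb Q$.

The first-order formula (2) defines an element $\nu(g)\in\mathsf R$. Over $\mathbb R$ we have

$$|\nu(G)-\nu(G_0)|\le\sum_{a,b}|(G-G_0)_{ab}|,$$

and Tarski's transfer principle carries this inequality to $\mathsf R$. The residue of $\nu(g)$ is therefore $\nu(G_0)$.

Let $\Psi(g,t)$ be the minimal polynomial of $\nu(g)$ over $\mathbb Q(g)$, with denominators cleared. Extend the valuation from $\mathbb Q(g,\nu(g))$ to the splitting field of $\Psi$. By (GT3), the group of $\nu(G_0)$ is a quotient of a subgroup of the Galois group of $\Psi$. Lemma 3 then gives

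$$
\text{the Galois group of }\Psi\text{ is not }N\text{-bounded for any }N<2^r.
\tag{12}
$$

The set $\{G\in\mathbb R^{m\times n}:\Psi(G,\nu(G))=0\}$ is semialgebraic over $\mathbb Q$. If its interior were empty, a nonzero rational polynomial would vanish on it. By transfer, that polynomial would vanish at $g$, which is impossible. The set therefore has a nonempty interior $\mathcal O$.

**Theorem 2 (LR-Muon — no closed form).** *Let $r\ge3$, $m,n\ge2r$, and $W=\operatorname{diag}(I_r,0)$. There is a nonempty open set $\mathcal O\subset\mathbb R^{m\times n}$ containing a dense set of rational gradients $G$ with the following property. Any spectral formula that outputs $\nu(G)$, or an exact step for $G$, has order*

$$\boxed{\ N\ge2^r.\ }$$

*Proof.* By (GT2) and (12), there is a dense set of rational $G\in\mathcal O$ for which the group of $\nu(G)$ is not $N$-bounded for any $N<2^r$. By (GT0), no formula of such an order outputs $\nu(G)$. An exact step $S$ would give $\nu(G)=\langle G,S\rangle$ by arithmetic, so no such formula outputs an exact step either. ∎

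Once $2^r>m+n$, any finite number of decompositions of the size of the whole layer is insufficient. At $r=32$, the required order exceeds four billion.

## 5 LR-Muon — a dimension-free algorithm

Theorem 2 makes approximation necessary for general inputs. We apply a primal–dual method to (5) and restart it in stages. Restarting under a growth condition is a standard device (see, e.g., [22]). What is specific here is the metric, which is rebuilt from the current dual point at each stage. In that metric the growth constant is absolute, and every projection remains explicit.

### 5.1 One stage

A stage receives $\delta\in(0,2]$ and a dual feasible $Y$ such that

$$
Y_i\succ0\ \text{ for all }i,\qquad\phi(Y)\le(1+\delta)\nu.
\tag{13}
$$

Write $Y_{[j]}=\operatorname{diag}(Y_j,Y_{j+1})$, and introduce the scaled variables

$$
\hat X_i=Y_i^{-1/4}X_iY_i^{-1/4},\qquad
\hat P_j=Y_{[j]}^{1/4}P_jY_{[j]}^{1/4},\qquad
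\hat H_j=Y_{[j]}^{-1/4}\begin{bmatrix}0&G_j\\G_j^T&0\end{bmatrix}Y_{[j]}^{-1/4}.
$$

Let $\|X\|_-^2=\sum_i\|\hat X_i\|_F^2$ and $\|P\|_+^2=\sum_j\|\hat P_j\|_F^2$. The scaling preserves the semidefinite cones, and (5) becomes

$$
2L(X,P)=\langle\hat X,Y^{1/2}\rangle+\langle\hat H,\hat P\rangle-\langle\hat X,\mathcal A\hat P\rangle.
$$

Here $(\mathcal A^*\hat X)_j=\operatorname{diag}(\hat X_j,\hat X_{j+1})$, so $\|\mathcal A\|^2\le2$.

Set $\rho=\delta^{-1/2}$ and $K=\lceil84\rho\rceil$. Starting from $\hat P^0=0$ and $\hat X^0=Y^{1/2}$, perform $K$ iterations of

$$
\boxed{
\begin{aligned}
\hat P^{k+1}&=\big(\hat P^k+\rho(\hat H-\mathcal A^*\hat X^k)\big)_+,\\
\hat X^{k+1}&=\hat X^k+\tfrac1{2\rho}\big(\mathcal A(2\hat P^{k+1}-\hat P^k)-Y^{1/2}\big).
\end{aligned}}
\tag{14}
$$

The positive part is taken separately on each of the three edges. Let $\bar X$ and $\bar P$ be the unscaled averages of iterates $1,\dots,K$.

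Iteration (14) is the Chambolle–Pock method, and the product of its two step sizes with $\|\mathcal A\|^2$ is at most one. Its ergodic bound [23, Theorem 1] gives, for every symmetric $X$ and every $P\succeq0$,

$$
L(\bar X,P)-L(X,\bar P)\le\frac1K\Big(\frac{\|P\|_+^2}{2\rho}+\rho\|X-Y\|_-^2\Big)\le\frac\delta{168}\|P\|_+^2+\frac1{84}\|X-Y\|_-^2.
\tag{15}
$$

The two estimates that keep this bound free of the dimension are

$$
\sum_j\operatorname{tr}Y_{[j]}\le4\phi(Y)\le12\nu,\qquad\|X^*-Y\|_-^2\le4\delta\nu.
\tag{16}
$$

The first follows from (13). The second follows from (13) and Lemma 5 in the appendix.

### 5.2 Restoring dual feasibility

Let $\hat Z_j=Y_{[j]}^{-1/4}Z_j(\bar X)Y_{[j]}^{-1/4}$, and define

$$
D_j=Y_{[j]}^{1/4}(-\hat Z_j)_+Y_{[j]}^{1/4},\qquad X'=\bar X+2\mathcal AD.
$$

By (1), $Z_j(X')\succeq Z_j(\bar X)+D_j\succeq0$. Thus $X'$ is dual feasible, with cost $\phi(\bar X)+\sum_j\operatorname{tr}D_j$.

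To bound this cost, let $\Pi_j$ project onto the negative eigenspace of $\hat Z_j$. Define a test point $P$ by $\hat P_j=2\Pi_jY_{[j]}^{1/2}\Pi_j$. Then

$$
-\tfrac12\langle Z_j(\bar X),P_j\rangle=\big\langle(-\hat Z_j)_+,Y_{[j]}^{1/2}\big\rangle=\operatorname{tr}D_j,
$$

so $L(\bar X,P)=\phi(X')$. Moreover, $\|P\|_+^2\le4\sum_j\operatorname{tr}Y_{[j]}\le48\nu$ and $L(X^*,\bar P)\le\nu$. Applying (15) with $X=X^*$ gives

$$
\phi(X')-\nu\le\frac{48}{168}\delta\nu+\frac4{84}\delta\nu=\frac{\delta\nu}3.
\tag{17}
$$

### 5.3 Restoring primal feasibility

Define

$$
E=\mathcal A\bar P-I,\qquad\eta^2=\sum_i\|Y_i^{1/4}E_iY_i^{1/4}\|_F^2,\qquad s=\sum_j\langle Z_j(Y),\bar P_j\rangle\ge0.
$$

We apply (15) with $P=P^*$ and $X_i=Y_i+4Y_i^{1/2}E_iY_i^{1/2}$. By (1), $0\preceq P_j^*\preceq2I$, and so $\|P^*\|_+^2\le48\nu$. The other terms are

$$
L(\bar X,P^*)=\nu,\qquad L(X,\bar P)=\phi(Y)-\frac s2-2\eta^2,\qquad\|X-Y\|_-^2=16\eta^2.
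$$

Since $2-16/84\ge1$, we obtain

$$
\frac s2+\eta^2\le\phi(Y)-\nu+\frac27\delta\nu\le\frac97\delta\nu.
\tag{18}
$$

Let $R_j=\bar P_j^{1/2}$, and denote its top and bottom halves by $R_j^-$ and $R_j^+$. At node $i$, form $M_i=[R_{i-1}^+,R_i^-]$, omitting the absent block at either end of the path. Then $M_iM_i^T=I+E_i$.

Replace $M_i$ by $M_i'=\operatorname{pol}(Y_iM_i)$, and reassemble the blocks into matrices $R_j'$. The triple $P_j'=R_j'R_j'^T$ is primal feasible. Its off-diagonal blocks therefore define a feasible step $S'$.

By (1), $Z_j(Y)\preceq2Y_{[j]}$. Lemma 6 in the appendix then gives

$$
\sum_j\|Z_j(Y)^{1/2}(R_j'-R_j)\|_F^2\le2\sum_i\|Y_i^{1/2}(M_i'-M_i)\|_F^2\le2\eta^2.
$$

Also, $\sum_j\|Z_j(Y)^{1/2}R_j\|_F^2=s$. Using (5), (18), and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, we conclude that

$$
\langle G,S'\rangle=\phi(Y)-\frac12\sum_j\|Z_j(Y)^{1/2}R_j'\|_F^2\ge\nu-s-2\eta^2\ge(1-3\delta)\nu.
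\tag{19}
$$

**Lemma 4 (one stage).** *Under (13), the stage produces a feasible step of value at least $(1-3\delta)\nu$. The point $\frac14Y+\frac34X'$ is dual feasible and satisfies (13) with $\delta/2$ in place of $\delta$.*

*Proof.* The first claim is (19). The new point is dual feasible by convexity. It is positive definite because $Y_i\succ0$ and $X_i'\succeq0$. By (17), its cost exceeds $\nu$ by at most $\frac14\delta\nu+\frac34\cdot\frac13\delta\nu=\frac12\delta\nu$. ∎

### 5.4 The overall guarantee

It remains to find a starting point. Let $s_0=\|A\|_*+\|B\|_*+\|C\|_*$. If $s_0=0$, the zero step is exact. Otherwise, take

$$
Y=\big(|B|,\ |B^T|+|A^T|,\ |A|+|C|,\ |C^T|\big)+\frac{s_0}{4r}(I,I,I,I).
$$

This point is positive definite, it is dual feasible by (1), and $\phi(Y)=\frac32s_0$. The polar step shows that $\nu\ge\|B\|_*+\|C\|_*$. The step $S_2=\operatorname{pol}(A)$, $S_1=S_3=0$ shows that $\nu\ge\|A\|_*$. Hence $s_0\le2\nu$, and (13) holds with $\delta=2$.

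**Theorem 3 (LR-Muon — dimension-free approximation).** *For every $W$, $G$, and $\epsilon\in(0,1)$, one can compute, in factored form, a step $S\in\mathcal T$ with*

$$\boxed{\ \|S\|\le1,\qquad\langle G,S\rangle\ge(1-\epsilon)\,\nu(G).\ }$$

*Apart from the $O((m+n)r^2)$ reduction of Section 2.2, the computation uses $O(\epsilon^{-1/2})$ products and decompositions of matrices of order at most $4r$. The implied constant is absolute.*

*Proof.* Run stages with $\delta=2,1,\frac12,\dots$, and return the step produced by the first stage with $\delta\le\epsilon/3$. Lemma 4 gives the stated accuracy.

The last $\delta$ exceeds $\epsilon/6$. The stage lengths $\lceil84\delta^{-1/2}\rceil$ grow geometrically, so their sum is $O(\epsilon^{-1/2})$. Each iteration of (14) uses three eigenvalue decompositions of order $2r$. The scaling and the two feasibility corrections add a constant number of matrix operations per stage. The unknown value $\nu$ is never used by the algorithm. ∎

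## 6 Conclusion

We have answered the closed form question for spectral steepest descent on the manifold of rank-$r$ matrices. An exact formula requires an eigenvalue problem of order at least $2^r$, and this remains true if the formula only has to handle generic gradients. The obstruction comes from a plane curve of exponential degree whose general line sections are realized by LR-Muon steps.

The step is nevertheless accessible through small decompositions. Condition (6) decides whether two polar factors give it exactly, and for random adapter subspaces they do so with high probability up to $r/n=(2-\sqrt2)/4$. On every input, $K$ decompositions give relative error $O(1/K^2)$.

Our lower bound concerns algebraic operations, and our algorithm is analyzed in exact arithmetic with unoptimized constants. We do not know whether the exponent $1/2$ in Theorem 3 is optimal.

## Appendix A. Two matrix inequalities used in Theorem 3

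For symmetric $\Delta$ and positive definite $\Lambda$, the Cauchy–Schwarz inequality gives

$$
\|\Lambda^{1/4}\Delta\Lambda^{1/4}\|_F^2=\langle\Lambda^{1/2}\Delta,\Delta\Lambda^{1/2}\rangle\le\|\Lambda^{1/2}\Delta\|_F^2.
\tag{20}
$$

**Lemma 5 (quadratic growth).** *If $Y$ is dual feasible and all $Y_i\succ0$, then*

$$\|X^*-Y\|_-^2\le4\big(\phi(Y)-\nu\big).$$

*Proof.* Write $P_j^*=R_jR_j^T$ and $\Delta_i=Y_i-X_i^*$. Fix an edge $j$ and one of its endpoints $i$. Let $J$ be the $r\times2r$ matrix that selects the block of node $i$, and abbreviate $Z=Z_j(Y)$.

By Lemma 1, $Z_j(X^*)R_j=0$. The difference $Z-Z_j(X^*)$ is block diagonal, so $JZR_j=\Delta_iJR_j$.

Since $JZJ^T=Y_i$, the matrix $Z^{1/2}J^TY_i^{-1}JZ^{1/2}$ is an orthogonal projection. Hence $ZJ^TY_i^{-1}JZ\preceq Z$, and

$$\|Y_i^{-1/2}\Delta_iJR_j\|_F^2\le\langle Z_j(Y),P_j^*\rangle.$$

The matrices $JR_jR_j^TJ^T$ sum to $I$ over the edges at node $i$. Summing over all edges and both of their endpoints, and using (5), we get

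$$
\sum_i\|Y_i^{-1/2}\Delta_i\|_F^2\le2\sum_j\langle Z_j(Y),P_j^*\rangle=4\big(\phi(Y)-\nu\big).
$$

Applying (20) with $\Lambda=Y_i^{-1}$ completes the proof. ∎

The last lemma is a form of the known comparison between the Bures distance and a quantum $\chi^2$ divergence. We include a direct proof.

**Lemma 6 (weighted orthogonalization).** *Let $\Lambda\succ0$ be $r\times r$. Let $M$ have $r$ rows and at least $r$ columns, with $MM^T=I+E$, and set $M'=\operatorname{pol}(\Lambda M)$. Then*

$$\|\Lambda^{1/2}(M'-M)\|_F\le\|\Lambda^{1/4}E\Lambda^{1/4}\|_F.$$

*Proof.* Write $\Lambda M=\Sigma M'$ with $\Sigma=(\Lambda(I+E)\Lambda)^{1/2}$, and put $Q=\Lambda^{-1/2}\Sigma\Lambda^{-1/2}\succeq0$. Then

$$
\Lambda^{1/2}(M-M')=(Q-I)\Lambda^{1/2}M',\qquad Q\Lambda Q-\Lambda=\Lambda^{1/2}E\Lambda^{1/2}.
$$

The first identity shows that $b\triangleq\|\Lambda^{1/2}(M'-M)\|_F$ satisfies $b^2=\operatorname{tr}\big(\Lambda(Q-I)^2\big)$. The second identity, the Cauchy–Schwarz inequality, and (20) give

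$$
b^2\le\operatorname{tr}\big(\Lambda(Q-I)^2(Q+I)\big)=\big\langle Q-I,\Lambda^{1/2}E\Lambda^{1/2}\big\rangle\le b\,\|\Lambda^{1/4}E\Lambda^{1/4}\|_F.
$$

This is the claimed bound. ∎
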